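# A SHARP THRESHOLD FOR BLOCK-SPARSE SUPPORT RECOVERY FROM RANDOM CONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a channel with $m$ taps in which $K$ randomly placed blocks of $b$ taps are nonzero. It is observed through $n$ consecutive noisy samples of its convolution with a white Gaussian pilot. We assume a fixed block size and noise level, block norms bounded above and below, and $K\le m^{1-\epsilon_0}$. When the tap values are unknown, exact support recovery has the sharp threshold
$$n=Kb+\log(m/K)/c(\mathbf w),$$
where $c(\mathbf w)$ is the symmetric rate of a multiple access channel with intersymbol interference. An exhaustive least squares decoder attains it. For $K\to\infty$, random convolution is therefore as efficient as a matrix with independent Gaussian entries, and for $K=m^\theta$ it needs only $O(Kb)$ samples. For fixed $K$ it can be strictly worse, and the known gain of a factor $b$ from block structure can fail. For fixed $K$ and total signal to noise ratio $\Gamma\ge\max(b,2)$, we also show that the best gain any energy-limited pilot can guarantee over all cluster shapes is of order $\min\{b,\log\Gamma\}$.

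**Index Terms**— Support recovery, block-sparse signals, random convolution, multiple access channel, linear prediction

## 1. INTRODUCTION

Support recovery asks for the positions of the nonzero entries of a sparse $\mathbf X\in\mathbb R^m$, given $\mathbf Y=A\mathbf X+\mathbf Z\in\mathbb R^n$. When $A$ has independent Gaussian entries, the number of measurements needed is well understood, in several regimes with sharp constants [1]–[4]. Jin, Kim and Rao [2] obtained such constants by viewing the problem as communication over a multiple access channel (MAC). Kwon and Rao [5] treated a fixed number of nonzero blocks of size $b$. They identified each block with a sender having $b$ antennas, which gives a multi-input single-output (MISO) MAC, and concluded that block structure divides the number of measurements by at least $b$.

One of the two applications that motivate [5] is the estimation of clustered multipath channels. There the matrix cannot have independent entries. The receiver sees the convolution of a pilot with the channel, so $A$ is Toeplitz and its $nm$ entries take only $m+n-1$ different values.

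Much less is known about such matrices. For $k$ nonzero entries, the restricted isometry property was proved for $n\gtrsim k^2\log m$ by Haupt et al. [6], and for $n\gtrsim k\log^2k\log^2m$ by Krahmer, Mendelson and Rauhut [7]. James and Rauhut [8] recover a fixed signal from $n\gtrsim k\log m$ samples. Mendelson, Rauhut and Ward [9] reach $k\log(m/k)$ for small $k$ and randomly chosen samples. These guarantees come with efficient decoders, but they have unspecified constants and need order $k\log(m/k)$ samples or more. Training energy at low signal to noise ratio (SNR) is studied in [10], and noiseless frequency-domain pilots in [11]. To our knowledge, no sharp threshold was known for exact support recovery from a noisy random convolution.

In this paper we determine that threshold for every number of blocks $K\le m^{1-\epsilon_0}$. The block size and noise level are fixed, the block norms are bounded above and below, and the decoder is not computationally restricted. The result includes ordinary sparsity, $b=1$, where it shows that $O(k)$ consecutive samples suffice for $k=m^\theta$. It also shows that the factor $b$ of [5] is recovered when $K\to\infty$ and $K=m^{o(1)}$, and can be lost on either side of this range. For fixed $K$ and total SNR at least $\max(b,2)$, a second theorem determines the worst-case performance of the best pilot up to absolute constants.

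Section 2 gives the model, and Section 3 describes the associated communication problem. Section 4 states the results and their implications. Section 5 contains the proofs, and Section 6 concludes.

## 2. SIGNAL MODEL AND PROBLEM FORMULATION

The signal model is that of [5]. The vector $\mathbf X\in\mathbb R^m$ consists of $M=m/b$ consecutive blocks of length $b$. Let $\mathbf w=(\mathbf w_1,\dots,\mathbf w_K)$ with $\mathbf w_j\in\mathbb R^b$, and put $k=Kb$. Draw $B_1,\dots,B_K$ from $[M]$ uniformly without replacement. Block $B_j$ of $\mathbf X$ equals $\mathbf w_j$, and all other blocks are zero. The block support is $S=\{B_1,\dots,B_K\}$.

The measurements are
$$Y_i=\sum_{l=1}^m a_{i-l}X_l+Z_i,\qquad i=1,\dots,n,\tag{1}$$
so that $A_{il}=a_{i-l}$. The $Z_i$ are independent $\mathcal N(0,\sigma^2)$. Except in Theorem 2, the pilot symbols $a_{1-m},\dots,a_{n-1}$ are independent $\mathcal N(0,1)$. The pilot, the noise and the block positions are mutually independent. A decoder sees the pilot and $\mathbf Y$ and must output $S$.

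We let $m\to\infty$ with $b,\sigma,\alpha,\beta,\epsilon_0>0$ fixed. Both $K$ and $\mathbf w$ may depend on $m$, subject to
$$1\le K\le m^{1-\epsilon_0},\qquad \alpha\le\|\mathbf w_j\|\le\beta\quad(j\in[K]).\tag{2}$$

Call a vector *admissible* if it has exactly $K$ nonzero blocks, all with norms in $[\alpha/2,2\beta]$. The *least squares decoder* finds an admissible $\hat{\mathbf X}$ minimizing $\|\mathbf Y-A\hat{\mathbf X}\|$ and outputs its block support. It does not know $\mathbf w$.

Logarithms are natural. For a finite sequence $d$ we write $D(f)=\sum_l d_le^{2\pi\sqrt{-1}\,lf}$, and we define $W_j$ from $\mathbf w_j$ in the same way. Integrals are over $f\in[-\frac12,\frac12]$.

## 3. AN INFORMATION THEORETIC PERSPECTIVE ON RANDOM CONVOLUTION

In (1), sender $j$ transmits the segment of the pilot selected by $B_j$. The $b$ columns of its block are shifts of one another. Hence $\mathbf w_j$ acts as a filter with $b$ taps, and the relevant channel is the Gaussian MAC with intersymbol interference [12]. With white inputs, a set $\mathcal T$ of senders has sum rate at most
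$$I(\mathcal T)=\frac12\int\log\Big(1+\frac1{\sigma^2}\sum_{j\in\mathcal T}|W_j(f)|^2\Big)df .$$
The symmetric rate is
$$c(\mathbf w)=\min_{\emptyset\ne\mathcal T\subseteq[K]}\frac{I(\mathcal T)}{|\mathcal T|}.\tag{3}$$
Replacing $|W_j(f)|^2$ by its average $\|\mathbf w_j\|^2$ gives the MISO rate of [5], which we denote by $c_0(\mathbf w)$.

The analogy alone does not give a proof, because the codewords overlap. Once $nK\gg m$, a typical pilot symbol is used by many active senders. Moreover, the difference $d$ between the true signal and a competitor may have almost no energy on a large set of frequencies. Then $Ad$ is far more likely to be small than it would be for independent entries.

Our main tool turns this defect into an advantage. A sequence with such a spectral gap is linearly predictable from its past. We show that the predictor can be chosen from a small family, so that sequences with large gaps are few enough for a union bound. The link between spectral gaps and predictability goes back to Szegő and Kolmogorov [13]. It was used for finitely valued stationary processes by Borichev, Sodin and Weiss [14].

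## 4. MAIN RESULTS AND THEIR IMPLICATIONS

### 4.1. Sufficient and necessary condition

**Theorem 1** (*Sharp threshold*): Assume (2), fix $\delta\in(0,1)$, and let
$$n^*=k+\frac{\log(m/K)}{c(\mathbf w)}.$$

(a) If $(1+\delta)n^*\le n=O(n^*)$, the error probability of the least squares decoder tends to zero.

(b) If $n\le(1-\delta)n^*$, then for every decoder, even one that depends on $\mathbf w$, there is a $\mathbf w'$ with $\|\mathbf w'-\mathbf w\|_\infty\le1/\log m$ for which the error probability tends to one. If $K=m^{o(1)}$, one can take $\mathbf w'=\mathbf w$.

The condition $n=O(n^*)$ is harmless. We will see that $n^*\asymp K\log m/\log(2K)$, so surplus samples can be discarded. The term $k$ is the price of not knowing the tap values, and it is negligible when $K=m^{o(1)}$.

The next result allows any pilot.

**Theorem 2** (*Best pilot, worst cluster shape*): Fix $K$, $b$ and $\gamma$ with $\Gamma=K\gamma\ge\max(b,2)$, and put $L=\log\Gamma$. Consider deterministic or random pilots with $\|a\|^2\le2m$. Let $n_{\rm opt}$ be the least $n$ for which some such pilot and some decoder have error probability at most $1/2$ whenever $\|\mathbf w_j\|^2=\gamma\sigma^2$ for all $j$. There are absolute constants $c_1,c_2>0$ such that, for all large $m$,
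$$c_1\le\frac{n_{\rm opt}}{K\log m\,\big(1/L+b/L^2\big)}\le c_2 .$$

### 4.2. Implications of the theorems

By the *gain* we mean the threshold for $k$ scattered taps ($b=1$) divided by the threshold for $K$ blocks. For independent entries and fixed $k$, the gain is at least $b$ [5].

**Corollary 1** (*Few clusters*): Fix $K$ and $\mathbf w$. Then $c(\mathbf w)\le c_0(\mathbf w)$. Equality holds for $b=1$. In general it requires $\sum_{j\in\mathcal T}|W_j|^2$ to be constant for every $\mathcal T$ attaining the minimum in $c_0$. If all $k$ taps equal $\sigma\sqrt{\gamma_0}$, the limiting gain is at most
$$b\,\frac{\log(4+4K\gamma_0)}{\log(1+k\gamma_0)} .$$

The first statements follow from Jensen's inequality. For the last, use $|W_j|^2\le\sigma^2\gamma_0/\sin^2\pi f$ and $\int\log\sin^2\pi f=-\log4$, and take $\mathcal T=[K]$. Thus, with $K$ and $\gamma_0$ fixed, the gain for flat clusters is $O(b/\log b)$.

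**Corollary 2** (*Many clusters*): Assume (2) and $K\to\infty$. Then
$$n^*\sim k+\frac{2K\log(m/K)}{\log K},$$
whatever the cluster shapes. Part (b) of Theorem 1 also holds at this threshold for a matrix with independent $\mathcal N(0,1)$ entries. For $K=m^{\theta+o(1)}$ with $0<\theta<1$,
$$n^*\sim K\Big(b+\frac{2(1-\theta)}{\theta}\Big).$$

The formulas follow from (5) below, and the claim about independent entries is checked at the end of Section 5.3. So, with many clusters, the Toeplitz structure costs nothing to first order.

If the individual taps are also bounded away from zero, Corollary 2 gives the limiting gain
$$\frac{b(2-\theta)}{b\theta+2-2\theta},\qquad \theta=\lim\frac{\log K}{\log m}.$$
This equals $b$ at $\theta=0$. For $\theta>0$ it stays below $(2-\theta)/\theta$, however large $b$ is.

**Corollary 3** (*Guaranteed gain*): In the setting of Theorem 2, compare with $k$ scattered taps of equal magnitude and the same total energy, sounded by a Gaussian pilot. The best gain that a pilot can guarantee over all cluster shapes is of order $\min\{b,\log\Gamma\}$.

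Indeed, by Theorem 1 the scattered taps have threshold $(2+o(1))Kb\log m/\log(1+\Gamma)$.

## 5. PROOFS

Passing to a subsequence, we assume that $\log K/\log m\to\theta\in[0,1)$. In Sections 5.1–5.3, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $m$. "With high probability" (whp) means with probability tending to one.

### 5.1. Tools

Let $T_n(F)$ be the $n\times n$ Toeplitz matrix with symbol $F$, and let $\mathcal G(F)=\exp\int\log F$. For a fixed $d\in\mathbb R^m$,
$$Ad\sim\mathcal N(0,R(d)),\qquad R(d)=T_n(|D|^2).$$

*Prediction* [13]. For a positive even $F$, the ratio $\det T_j(F)/\det T_{j-1}(F)$ is the minimum of $\int|P|^2F$ over real polynomials $P$ of degree less than $j$ with constant term one. These ratios are nonincreasing in $j$. Also $\mathcal G(|P|^2)\ge1$, by Jensen's formula. Hence some such $P$ of degree less than $n$ satisfies
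$$\mathcal G(F)\le\int|P|^2F\le\det T_n(F)^{1/n}.\tag{4}$$
We also use the standard inequality $\mathcal G(F+F')\ge\mathcal G(F)+\mathcal G(F')$.

*Sparse polynomials.* If $d$ has at most $N$ nonzero entries, then $\mathcal G(|D|^2)\ge4^{-N}\|d\|^2$, whatever their positions [15]. Together with superadditivity and Jensen's inequality, this gives
$$\tfrac12\log(1+c|\mathcal T|)\le I(\mathcal T)\le\tfrac12\log(1+C|\mathcal T|).\tag{5}$$
Therefore $c(\mathbf w)\asymp\log(2K)/K$, and $c(\mathbf w)\sim\log K/(2K)$ if $K\to\infty$.

*Rounding* (the device is from [16]). Whenever $n\ge c\log m$, whp every column of $A$ has squared norm at most $Cn$. Let $x$ be supported on $N$ coordinates, and let $h=\varepsilon/\sqrt N$. Round those coordinates to $h\mathbb Z$, independently and without bias. Taking expectations shows that some rounding $\tilde x$ satisfies
$$\|\tilde x-x\|_\infty\le h,\qquad\|A(\tilde x-x)\|^2\le Cn\varepsilon^2.\tag{6}$$

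*A converse inequality* [17]. Suppose that, given the decoder's side information, a hypothesis $H$ is uniform on $N$ values and $\mathbf Y$ has density $p(\cdot\,|H)$. For every probability density $Q$ and every $p_0>0$,
$$\Pr(\text{correct})\le\Pr\big(p(\mathbf Y|H)>p_0Q(\mathbf Y)\big)+p_0/N.\tag{7}$$

**Lemma 1** (*Counting*): Let $u=(u_0,u_1,\dots)$ be real with $u_0=1$, and let $h=\varepsilon/\sqrt N$. Let $\mathcal D$ be a set of vectors with the following property. For each coordinate, the earlier coordinates either determine its value, or declare it *free* and determine a translate of $h\mathbb Z$ that contains it. Suppose every $d\in\mathcal D$ has at most $N$ free coordinates. Then at most $(C(1+\sqrt V/\varepsilon))^N$ vectors in $\mathcal D$ satisfy $\|u*d\|^2\le V$.

*Proof.* Put $\lambda=N/V$. For every real $p$,
$$\sum_{z\in p+h\mathbb Z}e^{-\lambda z^2}\le1+\sqrt{\pi V}/\varepsilon.$$
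The entry $(u*d)_l$ is $d_l$ plus a function of the earlier coordinates. Summing from the last free coordinate backwards gives
$$\sum_{d\in\mathcal D}\exp\Big(-\lambda\sum_{l\text{ free}}(u*d)_l^2\Big)\le(1+\sqrt{\pi V}/\varepsilon)^N.$$
Each vector to be counted contributes at least $e^{-N}$. ∎

For a competitor with $K$ blocks, we call the blocks of $S$ that it omits *missed*, and its blocks outside $S$ *new*. We write $t$ for the number of each.

### 5.2. Proof of Theorem 1 for $\theta=0$

Here $n^*\sim\log m/c(\mathbf w)\asymp K\log m/\log(2K)$. In particular $k=o(n^*)$ and $n^*=m^{o(1)}$. Whp the true blocks are at mutual distance at least $\sqrt m$, and we condition on such positions. By scaling we take $\sigma=1$.

**Sufficiency.** Fix a small $\varepsilon>0$. Whp $\|\mathbf Z\|^2\le(1+\varepsilon)n$. Since $\mathbf X$ is admissible, $\|\mathbf Y-A\hat{\mathbf X}\|\le\|\mathbf Z\|$. Suppose the decoder errs, and round $\hat{\mathbf X}$ by (6) with $N=k$. We obtain a *candidate* $\tilde x$, meaning a lattice vector with $K$ blocks, block norms in $[\alpha/4,3\beta]$ and $t\ge1$. Its difference $d=\mathbf X-\tilde x$ satisfies
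$$\|Ad+\mathbf Z\|^2\le(1+C\varepsilon)n.\tag{8}$$
We show that whp no candidate satisfies (8).

*Components.* Among the true and new blocks, link two if they contain taps at distance less than $n$. Different connected components use disjoint sets of pilot symbols. A component has diameter at most $2K(n+b)<\sqrt m$, so it contains at most one true block. Call it *near* if it contains one, and *far* otherwise.

Write $d=d_0+d_1$ for the near and far parts, and let $s$ be the number of far components. Put
$$J=\tfrac12\log\det(I+R(d_0)).$$
The matrix $R(d_0)$ is the sum of the corresponding matrices of the near components. We claim that
$$J\ge ns\,c(\mathbf w),\qquad J\ge\tfrac n2\log(1+c\|d\|^2).\tag{9}$$

At most $t-s$ new blocks lie in near components. So at least $s$ missed blocks are components by themselves, and (4) gives the first bound.

For the second, (4) gives $e^{2J/n}\ge1+\sum\mathcal G(|D_\nu|^2)$, where the sum is over near components $\nu$. The true blocks that are components by themselves carry all but $Ct$ of the energy of $d$. They contribute at least $4^{-b}(\|d\|^2-Ct)$ to the sum. On the other hand, at least $t/2$ missed blocks share their component with at most one new block, and each of these components contributes at least $4^{-2b}\alpha^2$. The larger of the two estimates is at least $c\|d\|^2$. This proves (9).

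*Types.* Two candidates have the same *type* if they have the same near components and values, and their far components, with their values, agree up to translation. A type has at most $m^s$ members.

Let $r$ be $\|d\|^2$ rounded up to a power of two, so that $t\le r/\alpha^2$. We count the types with given $t$ and $r$.

- There are at most $K^t$ sets of missed blocks.
- Each new block either starts a far component or is specified by its offset from a block already listed. This gives at most $(CKn)^t$ choices.
- By Lemma 1 with $u=(1,0,\dots)$, there are at most $(C(1+\sqrt r/\varepsilon))^k$ choices of values.

Since $t/\log(2+t)\le CK/\log(2+K)\le Cn/\log m$, the number of types is
$$\exp\{o(n\log(2+r))\},\tag{10}$$
uniformly in $t$ and $r$.

*One type.* Within a type, the vector $\mathbf Y_0=Ad_0+\mathbf Z$ is common to all members and has covariance $\Sigma_0=I+R(d_0)$. For each member, $Ad_1$ is independent of $\mathbf Y_0$. The matrix $\Sigma_1=I+R(d_1)$ is the same for all members. By Markov's inequality applied to $e^{-\|\mathbf Y_0+Ad_1\|^2/2}$, the conditional probability of (8) given $\mathbf Y_0$ is at most
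$$e^{(1+C\varepsilon)n/2}(\det\Sigma_1)^{-1/2}\exp\big(-\tfrac12\mathbf Y_0^{\rm T}\Sigma_1^{-1}\mathbf Y_0\big).$$

Sum over the members and use Gallager's bound $\min(1,x)\le x^\rho$, with $0<\rho<1$ [18]. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_0$. Averaging over $\mathbf Y_0$, the probability that some member satisfies (8) is at most
$$\Big(m^se^{(1+C\varepsilon)n/2}e^{-J}\Big)^\rho\prod_{i=1}^n\Big(\frac{\mu_i^\rho}{1+\rho\mu_i}\Big)^{1/2}.$$
The maximum of $\mu^\rho/(1+\rho\mu)$ is $(1-\rho)^{1-\rho}\le e^{-\rho(1-\rho)}$. The bound is therefore at most
$$\exp\{-\rho[J-s\log m-(C\varepsilon+\rho)n/2]\}.$$

For large $m$, (9) gives $s\log m\le J/(1+\delta/2)$ and $J\ge cn\log(2+r)$. Choose $\varepsilon$ and $\rho$ small enough. The bound becomes $(2+r)^{-c'n}$ with $c'>0$. By (10), its sum over all types, all $t\le r/\alpha^2$ and all dyadic $r$ tends to zero.

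**Necessity.** Extra samples cannot hurt the best decoder, so take $n=\lfloor(1-\delta)n^*\rfloor$. Let $\mathcal T$ attain (3), and put $t=|\mathcal T|$. Reveal $\mathbf w$, the positions $B_j$ for $j\notin\mathcal T$, and the relative order of the remaining positions. The unknown set of positions is then uniform on $m^{t(1-o(1))}$ values.

Subtract the known blocks from $\mathbf Y$. Given any well separated positions, the remainder $\mathbf Y'$ has law $Q=\mathcal N(0,T_n(F))$, where $F=1+\sum_{j\in\mathcal T}|W_j|^2$. The log-likelihood ratio in (7) is
$$\tfrac12\log\det T_n(F)+\tfrac12\big(\mathbf Y'^{\rm T}T_n(F)^{-1}\mathbf Y'-\|\mathbf Z\|^2\big).$$
Both quadratic forms are $\chi^2_n$, so the second term is $o(n)$ whp.

The matrix $T_n(F)$ is a principal submatrix of a circulant of size $n+b$ with eigenvalues $F(j/(n+b))\ge1$. The total variation of $\log F$ is $O(\log(2t))$, because $F$ is a trigonometric polynomial of degree less than $b$. By eigenvalue interlacing and a Riemann sum estimate,
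$$\tfrac12\log\det T_n(F)\le nI(\mathcal T)+O(\log(2t))\le(1-\delta+o(1))\,t\log m .$$
Also $n=O(t\log m)$, since $I(\mathcal T)\ge c$. Now (7) with $p_0=m^{(1-\delta/2)t}$ shows that the probability of success tends to zero. ∎

### 5.3. Proof of Theorem 1 for $0<\theta<1$

Now $n=O(K)$ and $\log m=O(\log K)$. Factors such as $e^{O(n)}$ and $(\log m)^{O(K)}$ are $K^{o(K)}$. We have
$$\log\binom MK\sim\frac{1-\theta}\theta K\log K,\qquad n^*-k\sim\frac{2(1-\theta)}\theta K.\tag{11}$$

Define
$$v_\varepsilon(d)=\det(\varepsilon^2I+R(d))^{1/n},$$
which lies in $[\varepsilon^2,\varepsilon^2+\|d\|^2]$. Markov's inequality applied to $e^{-\|Ad\|^2/(2\varepsilon^2)}$ gives, for fixed $d$,
$$\Pr\big(\|Ad\|^2\le Cn\varepsilon^2\big)\le K^{o(K)}\big(\varepsilon^2/v_\varepsilon(d)\big)^{n/2}.\tag{12}$$
In each union bound below we group vectors by the dyadic range of $v_\varepsilon(d)$. There are $O(\log K)$ such ranges.

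**Lemma 2** (*Few predictors suffice*): There is a family $\mathcal U$ of $K^{o(K)}$ real sequences $u\in\ell^2$, each with $u_0=1$ and $\max_{i<b}|u_i|\le(\log K)^{C}$, with the following property. If $\|d\|^2\le K^2$ and $K^{-1}\le\varepsilon^2\le K$, then some $u\in\mathcal U$ satisfies
$$\|u*d\|^2\le K^{o(1)}v_\varepsilon(d).$$
The $o(1)$ is uniform in $d$ and $\varepsilon$.

*Proof.* Put $F=\varepsilon^2+|D|^2$ and $v=v_\varepsilon(d)$, and take $P$ from (4). Then $\int|P|^2\le v/\varepsilon^2$, so $|P|^2\le nv/\varepsilon^2$ everywhere. Define
$$G=\frac{|P|^2}{v}+\frac1{\varepsilon^2+\|d\|^2}.$$
This function satisfies
$$\int GF\le2,\qquad\mathcal G(G)\ge1/v,\qquad|\log G|\le C\log K.$$
It is an even trigonometric polynomial of degree less than $n$, so it has at most $2n$ monotone arcs. Hence $\log G$ has total variation at most $Cn\log K$.

Let $\ell=\lceil\sqrt{\log K}\rceil$, and cut the circle into $n\ell$ equal arcs, starting at $0$. On each arc, let $\psi$ be the largest integer power of $e^\ell$ not exceeding the minimum of $G$ on the closed arc. Then $\psi$ is even, $\psi\le G$, and
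$$\int\log(G/\psi)\le\ell+\frac{Cn\log K}{n\ell}=O(\ell).$$
On each arc $\psi$ has $O(\ell)$ possible values. So there are at most $(C\ell)^{n\ell}=K^{o(K)}$ possible functions $\psi$.

Let $\kappa_j$ be the Fourier coefficients of $\log\psi$. They are real and $O(\log K)$. Define $u$ by
$$\sum_{i\ge0}u_iz^i=\exp\Big(\sum_{j\ge1}\kappa_jz^j\Big).$$
This is the outer function with squared modulus $\psi/\mathcal G(\psi)$ on the circle. It has $u_0=1$, and its first $b$ coefficients obey the stated bound. Finally,
$$\|u*d\|^2=\frac{\int\psi|D|^2}{\mathcal G(\psi)}\le2e^{O(\ell)}v.\qquad∎$$

Combining Lemmas 1 and 2 gives the following. Let $d$ have $N=O(K)$ prescribed coordinates ranging over translates of $(\varepsilon/\sqrt N)\mathbb Z$, with its other coordinates fixed. In the range of Lemma 2,
$$\#\{d:v_\varepsilon(d)\le v\}\le K^{o(K)}(v/\varepsilon^2)^{N/2}\qquad(v\ge\varepsilon^2).\tag{13}$$

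We next need a lower bound on $v_\varepsilon(d)$. We use Bourgain's theorem on $\Lambda(q)$ sets [19] (see also [20]), in the following form. Let $q>2$, and include each element of $[M]$ in a set $E$ independently with probability $M^{2/q-1}$. Let $\Lambda(E)$ be the least constant such that $\|D\|_{L^q}\le\Lambda(E)\|d\|$ for all $d$ supported on $E$. Then $\mathbb E\,\Lambda(E)\le C_q$.

Choose $q$ with $\theta<2/q<1$. The set $S$ can be coupled to lie inside $E$ whp. The true taps form $b$ translates of a dilate of $S$. Hence, for every $\zeta>0$, there is a constant $\Lambda$ such that, with probability at least $1-\zeta-o(1)$,
$$\|D\|_{L^q}\le\Lambda\|d\|\quad\text{for all $d$ supported on the true blocks.}\tag{14}$$
For the sufficiency proof we condition on positions satisfying (14), and let $\zeta\to0$ at the end. Write $d=d'+d''$ for the parts of $d$ on and off the true blocks.

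**Lemma 3** (*Spectral spread*): There are constants $c,c_*>0$ such that $\|d''\|\le(8\beta/\alpha)\|d'\|$ implies
$$v_\varepsilon(d)/\varepsilon^2\ge(c\|d\|^2/\varepsilon^2)^{c_*}.$$

*Proof.* Assume $d\neq0$, and let $q'=q/(q-1)<2$. By Parseval's identity, Hölder's inequality and (14),
$$\|d'\|^2=\int D\overline{D'}\le\Lambda\|d'\|\,\|D\|_{L^{q'}}.$$
Thus $\|D\|_{L^{q'}}\ge2c'\|d\|$ for a constant $c'>0$. Let $\mu$ be the measure of the set where $|D|\ge c'\|d\|$. Hölder's inequality gives
$$\|D\|_{L^{q'}}\le c'\|d\|+\mu^{1/q'-1/2}\|d\|,$$
so $\mu\ge c_*$ for a constant $c_*>0$. Now apply (4) to $\varepsilon^2+|D|^2$. ∎

**Sufficiency.** By (11), $n-k\ge(1+\delta-o(1))\,2K(1-\theta)/\theta$.

*Step 1: a restricted eigenvalue bound.* We show that there is an $\eta>0$ for which the following holds whp. If $d''$ occupies at most $\eta K$ blocks and $\|d''\|\le(4\beta/\alpha)\|d'\|$, then
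$$\|Ad\|^2\ge nK^{-1/2}\|d\|^2.\tag{15}$$

Suppose a unit vector violates (15), and put $\varepsilon^2=K^{-1/2}$. Choose $\lfloor\eta K\rfloor$ blocks outside $S$ that contain the support of $d''$. Round $d$ by (6) on these blocks and $S$, which together have $N\le(1+\eta)k$ coordinates. The result $\tilde d$ satisfies $\|\tilde d-d\|\le\varepsilon$ and $\|A\tilde d\|^2\le Cn\varepsilon^2$.

Lemma 3 applies to $\tilde d$ and gives $v_\varepsilon(\tilde d)/\varepsilon^2\ge K^{c_*/2-o(1)}$. By (12) and (13), the probability that such a $\tilde d$ exists is at most
$$M^{\eta K}\,K^{o(K)}\,K^{-c_*(n-N)/4}.$$
For small $\eta$ we have $n-N\ge cK$, with $c$ independent of $\eta$. So the bound tends to zero if $\eta$ is small enough.

*Step 2: no large errors.* We show that whp the decoder has $t<\eta K$. Whp,
$$\|A(\mathbf X-\hat{\mathbf X})\|\le2\|\mathbf Z\|\le C\sqrt n.$$
Suppose $t\ge\eta K$, and round $\hat{\mathbf X}$ by (6) with $N=k$ and $\varepsilon=1$. This gives a candidate $\tilde x$ with block norms in $[\alpha/4,3\beta]$. Its difference $d=\mathbf X-\tilde x$ satisfies
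$$\|Ad\|^2\le Cn,\qquad\|d'\|^2\ge t\alpha^2,\qquad\|d''\|^2\le9t\beta^2.$$
By Lemma 3, $v_1(d)\ge K^{c_*-o(1)}$. Fix $0<\xi<\delta/(1+\delta)$, and consider two cases.

First take the candidates with $v_1(d)>K^{1-\xi}$. Apply (12) and (13) to each of the $\binom MK$ supports. The total probability is at most
$$\binom MK K^{o(K)}K^{-(1-\xi)(n-k)/2}.$$
This tends to zero by (11), because $(1-\xi)(1+\delta)>1$.

Now take the candidates with $v_1(d)\le v$, where $v\le K^{1-\xi}$. We claim that there are at most $K^{o(K)}v^{k/2}$ of them, *over all supports together*. Fix the set of missed blocks, and fix $u\in\mathcal U$ with $\|u*d\|^2\le V=K^{o(1)}v$. There are $K^{o(K)}$ choices for this pair.

For a block $j\notin S$, block $j$ of $u*d$ equals $p_j+U_bd_{[j]}$. Here $d_{[j]}$ is block $j$ of $d$, the vector $p_j$ depends only on the earlier blocks, and $U_b$ is the unit lower triangular Toeplitz matrix formed from $u_0,\dots,u_{b-1}$. Since $\|U_b^{-1}\|\le(\log K)^C$, there is a number $\tau=(\log K)^{-C'}$ such that $\|U_bd_{[j]}\|\ge2\tau$ for every new block.

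Predict that block $j$ is new exactly when $\|p_j\|\ge\tau$. If the prediction is wrong, in either direction, then block $j$ of $u*d$ has norm at least $\tau$. So at most $V/\tau^2\le K^{1-\xi+o(1)}$ predictions are wrong, and their positions can be chosen in $K^{o(K)}$ ways.

Once these positions are fixed, the earlier coordinates of $d$ determine whether the next block belongs to $\tilde x$. Lemma 1 then applies with $k$ free coordinates, which proves the claim. By (12), the candidates of this second kind have total probability at most
$$K^{o(K)}K^{-c_*(n-k)/2}\to0.$$

*Step 3: no small errors.* Let $\mathbf X^\circ$ be the unconstrained least squares fit on the true support. By (15) with $d''=0$, each entry of $\mathbf X^\circ-\mathbf X$ is, given $A$, a centered Gaussian of variance at most $\sigma^2K^{1/2}/n$. Hence whp $\|\mathbf X^\circ-\mathbf X\|_\infty\to0$, and $\mathbf X^\circ$ is admissible.

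For a set $\Omega$ of blocks, let $\Pi_\Omega$ be the orthogonal projection onto the span of their columns. If $\Omega$ consists of $S$ and $t$ further blocks, then $\Pi_\Omega-\Pi_S$ is a projection of rank at most $tb$, independent of $\mathbf Z$. A chi-square tail bound and a union bound show that whp
$$\|(\Pi_\Omega-\Pi_S)\mathbf Z\|^2\le Ct\log m$$
for all $t\ge1$ and all such $\Omega$.

Suppose the decoder has $1\le t<\eta K$, and let $\Omega$ be the union of its block support and $S$. Since $\mathbf X^\circ$ is admissible, optimality of $\hat{\mathbf X}$ gives
$$\|\Pi_\Omega\mathbf Y-A\hat{\mathbf X}\|\le\|\Pi_\Omega\mathbf Y-A\mathbf X^\circ\|=\|(\Pi_\Omega-\Pi_S)\mathbf Z\|.$$
So $d=\mathbf X^\circ-\hat{\mathbf X}$ satisfies $\|Ad\|^2\le Ct\log m$.

On the other hand, $\|d'\|^2\ge t\alpha^2/4$ and $\|d''\|^2\le4t\beta^2$. Thus (15) gives $\|Ad\|^2\ge ctK^{1/2}$, which is a contradiction for large $m$. This proves part (a).

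**Necessity.** By decreasing $\delta$ and adding samples, we may assume that
$$k\le n\le k+(1-\delta)(n^*-k).$$
Draw $\mathbf w'-\mathbf w$ uniformly from the cube $[-1/\log m,1/\log m]^k$. Reveal the relative order of $B_1,\dots,B_K$. Then $S$ is still uniform on $\binom MK$ values. Let $p(\cdot\,|S)$ be the density of $\mathbf Y$ given $S$, this order and $A$, averaged over $\mathbf w'$.

Let $d$ be the difference of two independent draws of $\mathbf w'$, placed on $S$. Put $\varepsilon^2=2\sigma^2$. Integrating over the noise and the pilot gives
$$\mathbb E\,p(\mathbf Y|S)=(2\pi)^{-n/2}\,\mathbb E\,v_\varepsilon(d)^{-n/2}.$$

For each $u\in\mathcal U$, the map from $d$ to the entries of $u*d$ on the true taps is unit lower triangular, so it preserves volume. By Lemma 2, the possible $d$ with $v_\varepsilon(d)\le v$ therefore occupy volume at most $K^{o(K)}(v/K)^{k/2}$. The density of $d$ is at most $(\log m)^k=K^{o(K)}$.

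Sum over the dyadic ranges of $v$, using $n\ge k$ and $v\ge2\sigma^2$. This gives
$$\mathbb E\,p(\mathbf Y|S)\le K^{-k/2+o(K)}.$$
By Markov's inequality, whp $p(\mathbf Y|S)$ obeys a bound of the same form.

Since $\mathbb E\|\mathbf Y\|^2=O(nK)$, whp $\mathbf Y$ lies in the ball of radius $\sqrt{nK\log K}$. This ball has volume $K^{n/2+o(K)}$. Apply (7) with $Q$ uniform on the ball. By (11), the probability of success is at most
$$o(1)+K^{(n-k)/2+o(K)}\Big/\binom MK\to0.$$
This holds on average over $\mathbf w'$, and hence for some $\mathbf w'$. ∎

For a matrix with independent entries, $R(d)$ is replaced by $\|d\|^2I$. The last argument then applies with the single predictor $u=(1,0,\dots)$. The necessity argument of Section 5.2 applies with the constant symbol $F=1+\sum_{j\in\mathcal T}\|\mathbf w_j\|^2$. This proves the remaining claim of Corollary 2.

### 5.4. Proof of Theorem 2

In this section all constants are absolute.

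**Upper bound.** Let
$$\phi(x)=\inf\int\log(1+x|W|^2),$$
where the infimum is over unit vectors in $\mathbb R^b$. Concavity of the logarithm gives $2I(\mathcal T)\ge\phi(|\mathcal T|\gamma)$. Since $\phi$ is concave and $\phi(0)=0$, it follows that $c(\mathbf w)\ge\phi(\Gamma)/(2K)$.

The trigonometric Remez inequality [21] states the following. If a real trigonometric polynomial of degree at most $b$ is bounded by $1$ in modulus outside a set of normalized measure $\mu\le1/4$, then it is bounded by $e^{Cb\mu}$ everywhere.

Apply this to $\sqrt\Gamma|W|^2$, whose maximum is at least $e^{L/2}$. It shows that $\Gamma|W|^2>e^{L/2}$ on a set of measure at least $c\min(1,L/b)$. Hence
$$\phi(\Gamma)\ge cL\min(1,L/b).$$
The Gaussian pilot satisfies $\|a\|^2\le2m$ whp. Theorem 1 holds for every sequence of vectors $\mathbf w$, and hence uniformly in $\mathbf w$. The upper bound follows.

**Lower bound.** Condition on the pilot, and give all clusters the same shape, with transform $W$. By padding the pilot with zeros and adding samples, we may assume that $n\to\infty$.

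For sampling without replacement, the covariance of $A\mathbf X$ is at most $K$ times the second moment matrix of the response to one randomly placed block. Bound the sum over the $M$ block positions by the sum over all integer shifts. With $\hat a$ denoting the transform of the pilot, this gives
$$\sigma^{-2}\operatorname{Cov}(A\mathbf X)\preceq T_n(F),\qquad F=\frac{K}{M\sigma^2}|W|^2|\hat a|^2.$$
Since $|W|^2\le b\gamma\sigma^2$, we have $\int F\le2b^2\Gamma\le2\Gamma^3$.

The mutual information between $S$ and $\mathbf Y$ is at most $\frac12\log\det(I+T_n(F))$. By Fano's inequality, it suffices to find one shape for which every pilot satisfies
$$\log\det(I+T_n(F))\le CnL\min(1,L/b).\tag{16}$$
If $b<100L$, any shape works, because the left side is at most $n\log(1+\int F)$.

Otherwise put $p=\lceil2L\rceil$ and $g=\lfloor b/p\rfloor$. Take the $p$-fold convolution of the uniform distribution on $g$ consecutive taps. It fits in one block and has squared norm at least $1/b$. Its transform has modulus at most $e^{-p}$ for $|f|\ge\Delta$, where $\Delta=e/(2g)$ satisfies $1/b\le\Delta\le11L/b$.

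Scale this shape to energy $\gamma\sigma^2$. Then $|W|^2\le\gamma\sigma^2b\,\Gamma^{-4}$ for $|f|\ge\Delta$, and so
$$\int_{|f|\ge\Delta}F\le2b^2\Gamma^{-3}\le2/b.$$

Apply Hadamard's inequality in the discrete Fourier basis. The diagonal entries of $T_n(F)$ in this basis are $F_j=\int F(f)\Phi_n(f-j/n)\,df$, where $\Phi_n$ is the Fejér kernel. It satisfies
$$\sum_j\Phi_n(f-j/n)=n,\qquad\Phi_n(x)\le\frac1{4nx^2}\quad(0<|x|\le\tfrac12).$$

At most $4\Delta n+1$ frequencies $j/n$ lie within $2\Delta$ of zero. By Jensen's inequality, they contribute at most
$$(4\Delta n+1)\log(1+2b\Gamma^3)\le CnL^2/b$$
to $\sum_j\log(1+F_j)$. The other frequencies contribute at most the sum of their $F_j$, which is at most
$$\frac{2n}b+\frac{\Gamma^3}{2\Delta^2}.$$
The last term does not grow with $n$. This proves (16) for large $n$. ∎

## 6. CONCLUSION

We determined the sharp threshold for exact support recovery from a Gaussian random convolution, for fixed block size and noise level, block norms bounded above and below, and $K\le m^{1-\epsilon_0}$. With many clusters, one pilot sequence does as well as a matrix of independent entries. With few clusters, the threshold depends on their frequency responses, and for narrowband clusters no pilot avoids the loss. Our decoder is exhaustive, and our blocks lie on a fixed grid. Efficient decoding near the threshold, binary pilots, and clusters with continuous delays remain open.
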